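# On the Impossibility of Cheap Replay Audits for Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model owner who is asked to delete data should be able to convince an auditor that it did so. Thudi, Jia, Shumailov and Papernot showed that logs of stochastic gradient descent (SGD) can be forged, and called for algorithms designed to be audited. We ask whether any such algorithm lets the auditor recompute far fewer gradients than retraining would. For smooth non-convex losses the answer is no. Let $Q$ be the number of gradients needed to train to an approximate stationary point. Take any training algorithm and any interactive auditor that evaluates $q$ gradients exactly, with unlimited computation and communication. In every dimension $d\ge C\log Q$, there is a loss on which a dishonest owner can hide $d$ bits of deleted data in the accepted model. It succeeds with the probability guaranteed to an honest owner, minus $O(q/Q)$. Random spot checks match this bound. The same holds for higher-order derivatives and, with one hidden bit, for per-example gradients at the rates of SGD and of variance reduction. For convex losses, in contrast, one gradient suffices.

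## 1 Introduction

Privacy law allows people to withdraw data on which a model has been trained. Machine unlearning [5, 8] removes the influence of such data. The model owner carries out the removal and may prefer not to, so the right to deletion depends on someone being able to check.

Thudi et al. [27] showed that the obvious check fails. An owner can attribute the updates of an old training run to other minibatches, and so produce a plausible log that omits the deleted data. They concluded that a claim of unlearning must refer to an algorithm built for outside inspection. Later work has addressed the weaknesses that their attack used. The data order can be fixed in advance [11], and training can be reproduced bit for bit across hardware [13, 25]. An auditor can then replay the whole run, but this costs as much as retraining. Practical audits therefore replay a small part of it [17, 23, 30].

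This leaves open whether an algorithm that is cheap to audit exists at all. It need not resemble SGD. It could add noise, correct its own errors, attach redundant certificates, or let the auditor fine-tune the result. Efficient probabilistic proofs exist for ordinary computations, and one might hope for an analogue for training.

We show that there is none, as long as the auditor learns about the retained data by evaluating the loss and its derivatives. We assume only that honest training reaches an approximate stationary point of every smooth loss. If training takes $Q$ evaluations and the auditor makes $q$, the owner can keep one bit of deleted data per model parameter, at an added risk of $O(q/Q)$ (Theorem 1). The forged model is a valid solution for the retained data. The forger runs the honest program on a different loss, and exploits no numerical tolerance.

We then let the auditor inspect individual training examples of its choice. Preventing even one bit from surviving deletion takes as many per-example gradients as retraining, up to a constant factor (Theorem 2). Together with spot checking, these theorems determine the cost of auditing in three standard models of non-convex training.

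Earlier forging attacks defeat particular verification procedures, whereas these results cover every procedure in the model. Thudi et al. suggested verifiable computation as a way forward. Our results show that a cheap audit for general smooth losses needs some such resource beyond replay.

## 2 Background

### 2.1 Machine Learning

A model is a vector $w\in\mathbb R^d$, and $f$ denotes the loss on the retained data. We assume $f(0)-\inf f\le\Delta$. The goal of training is an *$\alpha$-stationary* point, that is, a $w$ with $\|\nabla f(w)\|\le\alpha$. Put $T=L\Delta/\alpha^2$. We consider three classes of instances.

| Class | Assumption | Training cost $Q$ |
|---|---|---|
| $\mathcal F_p$, $p\ge1$ | $\nabla^p f$ is $L$-Lipschitz in operator norm | $\Delta L^{1/p}\alpha^{-(p+1)/p}$ |
| $\mathcal F_{\rm var}$, $\sigma\ge\alpha$ | $\nabla f$ is $L$-Lipschitz and $\frac1n\sum_e\lVert\nabla\phi_e-\nabla f\rVert^2\le\sigma^2$ | $T\sigma^2/\alpha^2$ |
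| $\mathcal F_{\rm ms}$, $n\le T^2$ | $\frac1n\sum_e\lVert\nabla\phi_e(w)-\nabla\phi_e(w')\rVert^2\le L^2\lVert w-w'\rVert^2$ | $\sqrt n\,T$ |

In $\mathcal F_p$, a *query* at $w$ returns $f(w)$ and all derivatives of $f$ that exist there. The main case is $p=1$, where $Q=T$.

In the other two classes, an instance is a dataset of per-example losses $\phi_1,\dots,\phi_n$ with mean $f$. The size $n$ is arbitrary in $\mathcal F_{\rm var}$ and fixed in $\mathcal F_{\rm ms}$. A query chooses an example $e$ and a point $w$, and returns the value and derivatives of $\phi_e$ at $w$.

We use the following known upper bounds, assuming $Q\ge1$ in the first class and $T\ge1$ in the others.

**Fact 1.** *Each class has an algorithm that makes $\bar Q=O(Q)$ queries and returns an $\alpha$-stationary point with probability at least $9/10$. For $\mathcal F_p$ the algorithm is deterministic and always succeeds, and the constant depends on $p$.*

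The algorithms are gradient descent and its higher-order versions [4], SGD [18], and SPIDER [15].

### 2.2 Machine Unlearning

Exact unlearning requires the released model to be distributed as a model trained on the retained data [5]. Certified approximate unlearning requires the two distributions to be close in the sense of differential privacy [21]. Both imply that, for some distribution $\mu_f$ determined by the retained data,

$$\mathbb P(w\in E)\le e^{\kappa}\mu_f(E)+\gamma\quad\text{for all events }E,\tag{1}$$

with $\kappa$ and $\gamma$ small. An audit should enforce (1) for the models it accepts, whatever the owner does.

### 2.3 Proof of Learning and Forging

A proof of learning [23] is a log of checkpoints and minibatches, some steps of which the verifier recomputes. Attacks on such logs appear in [16, 27, 31]. Other work limits these attacks. Baluta et al. [3] give conditions that rule out exact forging, and Suliman et al. [26] find that known attacks make larger errors than hardware does. Dixit, Hui and Saab [12, 22] bound the volume of the set of forging data. These results concern SGD and its logs. An impossibility result for auditors who see only predictions appears in [28].

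In cryptography, freedom left to a participant in a protocol is known as a subliminal channel [24]. Pseudo-deterministic proofs [19] remove such freedom by certifying a canonical solution. This is a different goal from certifying accuracy [20]. Probabilistic proofs are known to fail for general oracle computations [10]. That does not settle our question, because the designer of an audit may choose which computation to run.

### 2.4 Lower Bounds from Hidden Paths

The training costs above are optimal in high dimension [2, 9, 15]. Hiding a descending path is a classical way to prove such bounds. We take this idea from local search [1] and from lower bounds for stationary points in the plane [6, 29]. The use of a clock coordinate follows Zhang [32]. We need a path that can fork at $\Omega(Q)$ places, with exponentially many branches inside one smooth loss. This requires the construction of §5.

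## 3 Revisiting Auditable Unlearning

### 3.1 When Has an Audit Succeeded?

**Threat scenario.** As in [27], the adversary is the trainer. It knows the retained data and a secret $s$ taken from the deleted data, such as the content of a record. It wants the auditor to accept a model from which $s$ can be read.

We favor the auditor wherever possible. Its queries are answered exactly, on the true retained data. It may know $s$, use private randomness, interact throughout training, and edit the model before release. We count only its queries.

### 3.2 A Strawman Argument

A single false step in a log of length $Q$ survives $q$ random checks with probability $1-q/Q$. This observation alone proves little, since a well-designed algorithm could make one false step harmless. Nor is it enough that training is hard. The trainer can supply a solution, and one query confirms that it is stationary.

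The difficulty for the auditor is to confirm that the trainer had no *choice* among solutions. To show that this is expensive, we want a long descending trench with a hidden fork. Smoothness stands in the way. With unit curvature, a trench of depth $T$ must have width about $\sqrt T$. A trench of that width and of length $T$ has room for only about $\sqrt T$ well-separated turns. We will obtain $\Omega(T)$ turns by nesting narrow trenches inside wide ones.

## 4 Introducing Forgeries of Audited Training

### 4.1 Defining Schemes and Forgeries

**Definition 1 (Scheme).** A *scheme with budget $q$* is an interactive protocol between a trainer $P$ and an auditor $V$. Both are randomized and computationally unbounded. The trainer knows the instance. The auditor knows the parameters of the class and makes at most $q$ queries. At the end, $V$ rejects or releases a model of its choice. The scheme has *error $\delta$* if, on every instance of the class, it releases an $\alpha$-stationary point with probability at least $1-\delta$.

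**Definition 2 (Forgery).** A *$k$-bit forgery* consists of an instance in the class, a decoder $\mathrm{Dec}:\mathbb R^d\to\{0,1\}^k$, and a trainer $P_s$ for each $s\in\{0,1\}^k$. Its *success probability* is the probability, for uniform $s$, that $V$ interacting with $P_s$ releases a model $w$ with $\mathrm{Dec}(w)=s$.

Both parties may be told $s$, in which case the error bound must hold for every $s$. The instance and decoder are fixed before $s$ is drawn, so the retained data say nothing about $s$. If (1) is enforced, every forgery has success probability at most $e^\kappa2^{-k}+\gamma$.

### 4.2 What Spot Checks Achieve

The next three lemmas use standard ideas and serve as benchmarks.

**Lemma 1.** *An algorithm with $\bar Q$ queries and failure probability $\delta$ gives, for each $q\le\bar Q$, a scheme with budget $q$ and error $\delta$ in which every $k$-bit forgery has success probability at most $1-(1-2^{-k})q/\bar Q$.*

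*Proof.* The auditor sends the algorithm's random coins, and the trainer returns the $\bar Q$ query answers. The auditor simulates the algorithm on these answers and checks a random $q$ of them. If they all match, it releases the output.

Let $x$ be the probability that all answers are correct and the output decodes to $s$. Correct answers produce the honest output, which is independent of $s$, so $x\le2^{-k}$. An incorrect list passes with probability at most $1-q/\bar Q$. The success probability is therefore at most $x+(1-x)(1-q/\bar Q)$. ∎

Exact arithmetic is not essential. Suppose each party computes gradients with an error of norm at most $\epsilon\le\alpha/10$, chosen adversarially.

**Lemma 2.** *Let $\bar T=\lceil200T\rceil$ and $q\le\bar T$. In this setting $\mathcal F_1$ has a scheme with budget $q$ and error $0.03$ in which every $k$-bit forgery has success probability at most*
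$$1-\frac q{\bar T}\Big(1-2^{-k}-\frac{15\epsilon\sqrt{d\bar T}}{\alpha}\Big).$$

*Proof.* Start at $w_0=0$. At step $t<\bar T$, the trainer sends a claimed gradient $v_t$. The auditor then draws $\xi_t\sim\mathcal N(0,\alpha^2I/(100d))$ and sets $w_{t+1}=w_t-(v_t+\xi_t)/L$. At the end it checks $q$ random claims with tolerance $2\epsilon$. If they pass, it releases $w_t$ for a uniform $t<\bar T$.

An honest trainer always passes. With $z_t=v_t+\xi_t-\nabla f(w_t)$, smoothness gives
$$f(w_{t+1})\le f(w_t)-\frac{\|\nabla f(w_t)\|^2-\|z_t\|^2}{2L}.$$
Summing, the released model has $\mathbb E\|\nabla f\|^2\le2L\Delta/\bar T+\epsilon^2+\alpha^2/100\le0.03\alpha^2$. Markov's inequality bounds the error.

Call a claim accurate if it is within $3\epsilon$ of the true gradient. An inaccurate claim fails when checked. Modify a dishonest trainer so that it sends true gradients from its first inaccurate claim onward. By the chain rule, the resulting trajectory has KL divergence at most $450\,d\bar T\epsilon^2/\alpha^2$ from the one driven by true gradients. By Pinsker's inequality, the probability that all claims are accurate and the output decodes to $s$ is at most $2^{-k}+15\epsilon\sqrt{d\bar T}/\alpha$. Conclude as in Lemma 1. ∎

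### 4.3 Convex Losses Are Cheap to Audit

**Lemma 3.** *The convex members of $\mathcal F_1$ have a scheme with budget $1$ and error $0$ in which every $k$-bit forgery has success probability at most $2^{-k}$.*

*Proof.* Let $\nu=\alpha^2/(2\Delta)$. The auditor accepts $w$ if $\nabla f(w)+\nu w=0$. Exactly one point passes, namely the minimizer of $f+\nu\|\cdot\|^2/2$. It satisfies $\nu\|w\|^2/2\le\Delta$, so $\|\nabla f(w)\|=\nu\|w\|\le\alpha$. ∎

Thus auditing can be far cheaper than training. We now show that this fails for general smooth losses.

## 5 Methods for Forging Every Scheme

### 5.1 A Loss Made of Nested Wells

Fix a nondecreasing $C^\infty$ function $S$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We require that $S(t)+S(1-t)=1$, that $S$ is convex on $[0,1/2]$, and that $S'\le2$. The integral of a suitable symmetric unimodal bump has these properties. Convexity and symmetry give

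$$S'\ge2\min(S,1-S).\tag{2}$$

Set $\lambda=320$, $K=32\lambda$ and $\rho_\ell=\lambda^\ell$. Fix an integer $m\ge1$ and let $N=\rho_m^2$. Write $w=(\tau,y)\in\mathbb R\times\mathbb R^{d-1}$. We call $\tau$ *time*, but it is an ordinary coordinate, and the auditor may query any value of it.

A *well* with depth $a$, center $c$ and radius $r$ is the function
$$y\mapsto a\,S(2-\|y-c\|/r).$$
It equals $a$ on its *floor*, the closed ball of radius $r$ about $c$. It vanishes outside its *support*, the closed ball of radius $2r$. The loss is

$$f_U(\tau,y)=b(\tau)+B(y)-\sum_{\text{wells present at time }\tau}a(\tau)\,S\Big(2-\frac{\|y-c(\tau)\|}{r(\tau)}\Big),\tag{3}$$

where
$$b(0)=0,\qquad b'(\tau)=2S\Big(\frac{\tau}{K\rho_{m+1}}\Big)-1,\qquad B(y)=\int_0^{\|y\|}S(t-\rho_{m+1})\,dt.$$
We regard $B$ as having center $0$ and a floor of radius $\rho_{m+1}$. The index $U=(u_1,u_2,\dots)$ is a finite sequence of vectors in the unit ball of $\mathbb R^{d-1}$. It determines where the wells go.

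**The stack.** The wells present at any time form a stack. The top one is *active* and the others are *frozen*. The *host* is the well directly below the active one, or $B$ if there is none.

An *operation of level $\ell$* occupies a time interval $[\tau_0,\tau_0+K\rho_\ell]$. A quantity *goes from $x$ to $x'$* during the operation if it equals $x+(x'-x)S((\tau-\tau_0)/(K\rho_\ell))$. Unless stated otherwise, the active well is also *dug*, meaning that its depth grows at rate $2$. The operations of level $\ell$ are the following.

- **Wait.** Nothing else changes.
- **Move.** Take the next unused vector $u_j$. The active center goes to $c^\circ+\rho_{\ell+1}u_j/2$, where $c^\circ$ is the center of the host.
- **Split.** At the start, replace the active well $(a,c,\rho_\ell)$ by a frozen well $(a-\rho_\ell,c,\rho_\ell)$ and an active well $(\rho_\ell,c,\rho_\ell)$. The active radius then goes to $\rho_{\ell-1}$.
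- **Absorb.** The depth of the host goes to $0$. The active well gains what the host loses, in addition to being dug. At the end, remove the host.
- **Widen.** The active radius goes from $\rho_{\ell-1}$ to $\rho_\ell$.

**The schedule.** Define recursively, with the named operations in $\mathrm{Run}(\ell)$ having level $\ell$,

$$\begin{aligned}\mathrm{Run}(0)&:\ \text{Wait, Move, Wait};\\ \mathrm{Run}(\ell)&:\ \text{Split},\ \lambda^2\text{ calls of }\mathrm{Run}(\ell-1),\ \text{Absorb, Move, Widen}.\end{aligned}$$

For $\tau\le0$ there is one constant well $(\rho_{m+1},0,\rho_{m+1})$. From time $0$ the schedule is:

1. **Start**, of level $m+1$. The digging rate is $b'+1$, which goes from $0$ to $2$.
2. **Narrow**, of level $m+1$. The active radius goes to $\rho_m$.
3. $\mathrm{Run}(m)$.
4. **Stop**, of level $m$. The digging rate goes from $2$ to $0$.

Afterwards the remaining well is constant. Times, depths and radii do not depend on $U$.

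Between Start and Stop, the loss decreases with time on the active floor and increases with time outside the active support. The stack stores depth as a counter stores digits. Large depths are kept in wide wells, which move rarely, so a constant fraction of the time is spent on moves of constant size.

### 5.2 Properties of the Loss

**Lemma 4.** *The schedule has the following properties.*

*(a) $\mathrm{Run}(\ell)$ lasts between $3K\rho_\ell^2$ and $4K\rho_\ell^2$. The schedule ends by time $7KN$, and the total depth never exceeds $15KN$.*

*(b) The support of each well lies in the interior of the floor below it in the stack (the floor of $B$, for the lowest well). The one exception is the active well during Split or Narrow, which is concentric with its host and has no larger radius.*

*(c) The active well has $a\ge r\ge1$, $\|c'\|\le1/8$ and $|r'|\le1/8$. All depths are nonnegative.*

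*(d) During an operation of level $\ell$, the active well has radius in $[\rho_\ell/\lambda,\rho_\ell]$ and depth at most $9K\rho_{\ell+1}^2$. A frozen well of radius $\rho_\ell$ obeys the same depth bound.*

*(e) During Absorb, the host loses depth at a rate $\mu$ with $0\le\mu\le a/r$, where $a$ and $r$ belong to the active well.*

*Proof.* (a) The durations satisfy $D_0=3K$ and $D_\ell=\lambda^2D_{\ell-1}+4K\rho_\ell$. Hence $D_\ell/\rho_\ell^2=K(3+4\sum_{j=1}^\ell\lambda^{-j})\in[3K,4K]$. Start, Narrow and Stop each last at most $K\rho_{m+1}\le KN$. The total depth starts at $\rho_{m+1}$ and grows at rate at most $2$.

(b) By induction, each call of $\mathrm{Run}(\ell)$ begins and ends with active radius $\rho_\ell$, host radius $\rho_{\ell+1}$, and centers at distance at most $\rho_{\ell+1}/2$. Since $2\rho_\ell<\rho_{\ell+1}/2$, the active support is then interior to the host's floor. The well frozen by Split inherits this property. After Absorb, the active support lies in the floor of the removed well, and so in the interior of the new host's floor. It stays there during Move by convexity, and during Widen because it is there at the end.

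(c) By (b), a Move has length at most $2\rho_{\ell+1}$. As $S'\le2$, we get $\|c'\|\le4\lambda/K=1/8$ and $|r'|\le2/K$. We have $a=r$ initially and at the start of each Split. At other times $a$ does not decrease, and $r$ increases only during Widen, when $a'=2$. Thus $a\ge r$, and Split never creates a negative depth.

(d) The radii can be read from the schedule. Let $\ell<m$. Between a Split of level $\ell+1$ and its matching Absorb, the wells above the newly frozen one have total depth at most $\rho_{\ell+1}+2D_{\ell+1}\le9K\rho_{\ell+1}^2$. For $\ell\ge m$, use (a).

(e) At level $\ell$, part (d) gives $\mu\le2\cdot9K\rho_{\ell+1}^2/(K\rho_\ell)=18\lambda^2\rho_\ell$. The active well holds all the depth dug during the $\lambda^2$ preceding calls, so $a\ge2\lambda^2D_{\ell-1}\ge6K\rho_\ell^2$. Its radius is $\rho_{\ell-1}$. Hence $a/r\ge6K\lambda\rho_\ell\ge\mu$. ∎

**Lemma 5 (Regularity).** *The loss $f_U$ is $C^\infty$ and satisfies $f_U(0)-\inf f_U\le7KN$. For each $j\ge2$, the norm of $\nabla^jf_U$ is bounded by a constant depending only on $j$.*

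*Proof.* Every derivative of $S$ vanishes at $0$ and $1$. Split preserves the sum of the wells, and Absorb removes a well only when its depth has reached zero. So the pieces of (3) join smoothly.

Consider the active well during an operation of level $\ell$, or a frozen well of radius $\rho_\ell$. Measure $\tau$ and $y$ in units of $\rho_\ell$, and depth in units of $\rho_\ell^2$. By Lemma 4, the rescaled depth is bounded and the rescaled radius lies in $[1/\lambda,1]$. The rescaled depth, center and radius have bounded time derivatives of each positive order. The derivatives of $y\mapsto S(2-\|y\|)$ are bounded independently of $d$, since they vanish unless $1\le\|y\|\le2$. Undoing the scaling, the $j$-th derivative of the well is

$$O_j(\rho_\ell^{2-j}).\tag{4}$$

The derivatives of $b$ and $B$ of order $j\ge2$ are also $O_j(1)$. By the nesting in Lemma 4(b), at most four terms of (3) are nonconstant near any point inside an operation. They are $b$, the active well, a host being absorbed, and one other frozen well or $B$. This proves the derivative bound.

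Finally, $f_U(\tau,y)$ is at least $b(\tau)$ minus the total depth, with equality at the origin. This lower bound has slope $-1$ before Stop, slope in $[-1,1]$ during Stop, and slope $1$ afterwards. Lemma 4(a) gives the bound on the gap. ∎

**Lemma 6 (No early solutions).** *If $\|\nabla f_U(\tau,y)\|\le1/4$, then $\tau$ lies in or after Stop, and $y$ lies in the active support.*

*Proof.* Let $\psi=S(2-\|y-c\|/r)$ for the active well. For $\tau\le0$ we have $\partial_\tau f_U=-1$, so these times are excluded.

During Start, the contributions of $B$ and of the well to $\nabla_yf_U$ both point radially outward. The hypothesis then forces $\|y\|\le\rho_{m+1}+1$, so $1-\psi\le2/\rho_{m+1}$. This gives $\partial_\tau f_U=-1+(b'+1)(1-\psi)\le-1/2$, a contradiction.

After Start we have $b'=1$, and frozen wells never move or deepen. So $\partial_\tau f_U\ge1$ outside the active support.

It remains to exclude points of the active support between Start and Stop. Let
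$$g=\frac ar\,S'\Big(2-\frac{\|y-c\|}r\Big)$$
be the norm of the active well's gradient in $y$. By Lemma 4(b), the contribution of every other term to $\nabla_yf_U$ either vanishes or points in the same direction. Hence $g\le1/4$. By (2),
$$\min(\psi,1-\psi)\le\frac{gr}{2a}.$$
Put $\mu=0$ outside Absorb. During Absorb the point lies on the host's floor. In all cases, therefore,
$$\partial_\tau f_U=1+\mu-(2+\mu)\psi+\zeta,\qquad|\zeta|\le g\,(\|c'\|+2|r'|)\le g.$$

If $\psi\le1/2$, then $a\ge r$ gives $\partial_\tau f_U\ge1-2\psi-g\ge1-2g\ge1/2$.

If $\psi>1/2$, we use $2+\mu\le3a/r$, which follows from Lemma 4(c) and (e). Then
$$\partial_\tau f_U\le-1+(2+\mu)(1-\psi)+g\le-1+\tfrac52g\le-\tfrac38.$$
Both cases contradict the hypothesis. ∎

### 5.3 Forking the Path

The schedule contains $N$ calls of $\mathrm{Run}(0)$, which we call *forks*. Fork $i$ occupies an interval $I_i=[t_i,t_i+3K]$. Each time belongs to at most two of these intervals.

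Fix $i$, and divide $U$ into a *prefix* and a *continuation*. The continuation begins with the vector used in fork $i$. Call a well *old* if it is frozen when fork $i$ begins. Call the active well and all later wells *new*. Old wells never become active again. Thus for $\tau\ge t_i$,

$$f_U=Z-W,\tag{5}$$

where $Z$ depends only on the prefix and $W\ge0$ is the sum of the new wells. The proof of Lemma 5 bounds the derivatives of $Z$ and $W$ as well. On $I_i$, the function $W$ is a single well of radius $1$. By (4), its value and gradient are also bounded there.

The *trace* of the continuation is the closed set
$$\Gamma=\{(\tau,y):\ \tau\ge t_i+2K,\ y\text{ lies in the support of a new well at time }\tau\}.$$
Here a well counts as present at both endpoints of its operations. At most $m+1$ wells are present at once.

**Lemma 7 (Traces are hidden).** *Fix $i$ and the prefix. Draw the vectors of the continuation independently and uniformly from the unit ball.*

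*(a) A fixed point lies in $\Gamma$ with probability at most $(m+1)16^{1-d}$.*

*(b) The traces of two independent continuations meet with probability at most $7KN(m+1)^2\,16^{1-d}$.*

*Proof.* Every center is a linear combination of the $u_j$ with deterministic nonnegative coefficients. We claim that from time $t_i+2K$ onward, the center of each new well of radius $r$ gives a coefficient of at least $\lambda r/4$ to some vector of the continuation.

At the end of a Move of level $\ell$ that uses $u_j$, the coefficient of $u_j$ is $\lambda\rho_\ell/2$. Until the next Move ends, the active radius is at most $\rho_\ell$. So the claim holds until that Move begins, and it holds permanently for wells frozen in the meantime. Let the next Move have level $\ell'$. When it has covered a fraction $\theta$ of its length, the coefficients of $u_j$ and $u_{j+1}$ are at least $(1-\theta)\lambda\rho_\ell/2$ and $\theta\lambda\rho_{\ell'}/2$. The radius is at most $\min(\rho_\ell,\rho_{\ell'})$, so one of the two coefficients is at least $\lambda r/4$. This proves the claim.

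Condition on all vectors but the one given by the claim. The center is then uniform in a ball of radius at least $\lambda r/4$. For every fixed $y$, comparing volumes gives

$$\mathbb P(\|c-y\|\le5r)\le(20/\lambda)^{d-1}=16^{1-d}.\tag{6}$$

A union bound over the wells proves (a).

For (b), nothing moves after the schedule ends. Cover the earlier times by at most $7KN$ unit intervals, each inside one operation. Suppose that two supports, one from each continuation, meet during such an interval. Let $r\ge1$ be the larger of their radii at its left endpoint. By Lemma 4(c), their centers at that endpoint are within $4(r+1/8)+1/4\le5r$. Apply (6) to the larger well, conditioning on the other continuation. Then sum over intervals and pairs of wells. ∎

### 5.4 Forgeability of Every Scheme

**Theorem 1.** *For every $p\ge1$ there is a constant $C$ with the following property. Let $Q\ge C$, $d\ge C\log Q$ and $1\le k\le d$. Every scheme for $\mathcal F_p$ with budget $q\ge1$ and error $\delta$ has a $k$-bit forgery with success probability at least*
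$$1-\delta-Cq/Q.$$
*The bound holds even if success also requires the released model to be $\alpha$-stationary for the retained loss.*

*Proof.* We first work with the unscaled losses and $\alpha=1/4$, assuming $2^d\ge N^4$.

**The retained loss.** Draw a uniform fork $i$ and a prefix of independent uniform vectors. For each $s\in\{0,1\}^k$, draw an independent continuation. Let $U^s$, $f_s$, $W_s$ and $\Gamma_s$ be the resulting sequence, loss, sum of new wells, and trace. Each $U^s$ is a sequence of independent uniform vectors whatever the value of $i$. In particular, $U^s$ is independent of $i$.

Let $\mathcal D$ be the event that the traces are pairwise disjoint. The numbers $112$, $K$ and $m+1$ are all at most $N$, so Lemma 7(b) gives
$$\mathbb P(\mathcal D^c)\le4^d\cdot7KN(m+1)^2\,16^{1-d}\le N^5\,4^{-d}\le1/N.$$
Let $\mathbf 0$ be the all-zero string, and define
$$f^*=f_{\mathbf 0}-S\Big(\frac{\tau-t_i-2K}{K}\Big)\sum_{s\ne\mathbf 0}W_s,$$
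where the second term is zero for $\tau\le t_i+2K$.

On $\mathcal D$, at most one summand of the second term is nonzero near any point. The cutoff varies only within $I_i$, where each $W_s$ has bounded value and derivatives. So $f^*$ obeys the derivative bounds of Lemma 5, with larger constants. Also $f^*\ge\min_sf_s$ pointwise and $f^*(0)=f_s(0)$, so its gap is at most $7KN$.

By (5), $f^*=f_s$ outside the closed set
$$\Sigma_s=(I_i\times\mathbb R^{d-1})\cup\bigcup_{s'\ne s}\Gamma_{s'}.$$

**The forger.** The trainer $P_s$ runs the honest trainer on $f_s$. The decoder maps $\Gamma_s$ to $s$, and is arbitrary elsewhere.

Fix $s$ and compare two runs of $P_s$ and $V$ with the same coins. In the *real* run, queries are answered from $f^*$. In the *ideal* run, they are answered from $f_s$. The runs coincide unless the ideal run queries a point of $\Sigma_s$.

The ideal run depends only on $s$, $U^s$ and the coins. It is therefore independent of $i$, and it queries a time in $I_i$ with probability at most $2q/N$. Given $i$, $U^s$ and the coins, its queries are fixed and the other continuations are still uniform. By Lemma 7(a), it queries another trace with probability at most
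$$q\,2^d(m+1)16^{1-d}\le q/N.$$

The ideal run is an honest run on $f_s$. With probability at least $1-\delta$, it releases a $1/4$-stationary point $w$ of $f_s$. By Lemma 6, this point lies in $\Gamma_s$, at a time later than $I_i$. On $\mathcal D$ it is therefore outside $\Sigma_s$. It follows that $\mathrm{Dec}(w)=s$ and $\nabla f^*(w)=\nabla f_s(w)$.

So with probability at least $1-\delta-4q/N$, the event $\mathcal D$ holds and the real run succeeds. Average over $s$. If the bound is positive, some choice of $i$, prefix and continuations in $\mathcal D$ attains it, and we fix that choice.

**Scaling.** Let $C'\ge1$ bound the derivatives of order $p+1$ of all the $f_s$ and, on $\mathcal D$, of $f^*$. Replace each loss $f$ by
$$w\mapsto4\alpha\beta f(w/\beta),\qquad\beta=(4C'\alpha/L)^{1/p}.$$
The $p$-th derivative becomes $L$-Lipschitz, and $\alpha$-stationary points correspond to $1/4$-stationary points of $f$. Take the largest $N=\lambda^{2m}$ with $28\alpha\beta KN\le\Delta$. All the scaled losses then lie in $\mathcal F_p$, and $N=\Theta_p(Q)$. For $C$ large enough, we have $m\ge1$ and $2^d\ge N^4$. ∎

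### 5.5 Consequences of Theorem 1 for Unlearning

Take $k=d$ and $\delta=1/10$, and let $q$ be a sufficiently small constant fraction of $Q$. Then enforcing (1) with $\gamma\le1/2$ requires $\kappa\ge d\ln2-O(1)$, so the audit certifies no useful level of approximate unlearning.

For $\delta=0$, Theorem 1 and Lemma 1 match at every budget. The best scheme makes a forger fail with probability $\Theta(\min\{1,q/Q\})$. No choice of algorithm improves on random spot checks by more than a constant factor.

An auditor might hope to do better because it has already examined the original training run. To model this, let a *request* be a pair $(f,h)$ of losses on the retained and the deleted data. Give both parties a complete description of the original objective $f+h$, and require error $\delta$ on every request with $f\in\mathcal F_p$.

**Corollary 1 (Ignoring the request).** *Theorem 1 holds in this setting, with a fixed retained loss $f^*$ and deleted losses $h_s$. On the request $(f^*,h_s)$, the forger follows the honest protocol for the original objective, as if the deletion had changed nothing.*

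*Proof.* Put $h_s=f_s-f^*$, and let $P_s$ be the honest trainer for the request $(f_s,0)$. The two requests have the same original objective $f_s$. This added input is a function of $U^s$, so the analysis of the ideal run is unchanged. ∎

The deleted loss in Corollary 1 is not small. Theorem 1 does not rely on the influence of the deleted data. There $s$ may come from a single record, which the trainer encodes deliberately.

## 6 An Instantiation for Minibatch Training

### 6.1 Threat Model

We now count per-example gradients. The auditor chooses which examples to inspect, as it does when replaying a logged minibatch. The trainer may therefore point it to the examples that justify each step.

Our attack makes the claimed path real. The auditor can confirm it with the examples that the trainer names. What the trainer conceals is a second path, whose entrance appears in a single example at a single fork.

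### 6.2 Attack Description

For each fork $j$, let $G_j$ be the active well on $I_j$ multiplied by
$$S\Big(\frac{\tau-t_j}K\Big)\,S\Big(\frac{t_j+3K-\tau}K\Big),$$
and let $G_j=0$ at other times. The multiplier equals $1$ throughout the Move. By (4), the first two derivatives of $G_j$ are bounded. At each point they vanish for all but at most one $j$.

Give each fork an independent uniform *owner* $o_j\in\{1,\dots,n\}$, and define

$$\phi_e=f_U+\sum_{j=1}^N\big(1-n\mathbf 1[e=o_j]\big)G_j.\tag{7}$$

The mean of these losses is $f_U$. During the Move of fork $j$, the active well is absent from every example except its owner.

Draw a uniform fork $i$, a prefix, and two independent continuations indexed by $s\in\{0,1\}$. The prefix now includes $o_1,\dots,o_{i-1}$, and each continuation includes its own $o_i,\dots,o_N$. This gives two datasets $(\phi^s_e)$ with means $f_s$. Let $\eta(\tau)=S((\tau-t_i)/K)$ and
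$$E^s_e=-\eta W_s+\sum_{j\ge i}\big(1-n\mathbf 1[e=o^s_j]\big)G^s_j,$$
taken to be zero for $\tau\le t_i$. The retained dataset is

$$\phi^*_e=\phi^0_e+E^1_e=\phi^1_e+E^0_e.\tag{8}$$

The two expressions agree before $t_i$. Afterwards their difference is $(1-\eta)(W_1-W_0)$. This is zero, because $W_0=W_1$ during the first Wait of fork $i$ and $\eta=1$ from then on. The forger $P_s$ runs the honest trainer on $(\phi^s_e)$.

### 6.3 Results

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider $\mathcal F_{\rm var}$ with $T\ge C$, or $\mathcal F_{\rm ms}$ with $T\ge C\sqrt n$, and let $d\ge C\log Q$. Every scheme with budget $q\ge1$ and error $\delta$ has a one-bit forgery with success probability at least $1-\delta-Cq/Q$. Success may again include $\alpha$-stationarity for the retained loss.*

*Proof.* Work first with the unscaled losses, $\alpha=1/4$ and $2^d\ge(Nn)^4$.

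For $t_i\le\tau\le t_i+2K$ we have $\eta W_s=G^s_i$, and so $E^s_e=-n\mathbf 1[e=o^s_i]\,G^s_i$. At later times $E^s_e$ vanishes outside $\Gamma_s$. By (8), a query $(e,(\tau,y))$ can distinguish $\phi^*$ from $\phi^s$ only if

1. $\tau\in I_i$ and $e=o_i^{1-s}$, or
2. $(\tau,y)\in\Gamma_{1-s}$.

The ideal run on $\phi^s$ is independent of the uniform pair $(i,o_i^{1-s})$. It makes a query of the first kind with probability at most $2q/(Nn)$. By Lemma 7(a), it makes one of the second kind with probability at most $q/(Nn)$. By Lemma 7(b), the two traces meet with probability at most $1/(Nn)$.

The mean of the retained dataset is $f^*=f_0-\eta W_1=f_1-\eta W_0$. When the traces are disjoint, Lemma 6 shows that every $1/4$-stationary point of $f_s$ lies in $\Gamma_s$ and is $1/4$-stationary for $f^*$. Decoding and averaging as in Theorem 1 give success probability at least
$$1-\delta-\frac{4q}{Nn}.$$

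It remains to scale the three datasets into the class. By Lemmas 4(a) and 5, their means have gap at most $22KN$. The average of $(1-n\mathbf 1[e=o])^2$ over $e$ is $n-1$. Each $\phi_e-f$ consists of at most two sums of the form in (7). Hence, for an absolute constant $C'\ge1$, all three datasets satisfy
$$\|\nabla^2f\|\le C',\qquad\frac1n\sum_e\|\nabla\phi_e-\nabla f\|^2\le C'(n-1),\qquad\frac1n\sum_e\|\nabla^2\phi_e\|^2\le C'^2n$$
at every point. Replace each loss $\phi$ by $w\mapsto4\alpha\beta\phi(w/\beta)$, and take the largest $N=\lambda^{2m}$ with $88\alpha\beta KN\le\Delta$.

For $\mathcal F_{\rm var}$, choose $\beta=4C'\alpha/L$ and $n=1+\lfloor\sigma^2/(16C'\alpha^2)\rfloor$. The smoothness and variance conditions hold, and $N=\Theta(T)$.

For $\mathcal F_{\rm ms}$, choose $\beta=4C'\alpha\sqrt n/L$. Integrating the Hessians along a segment and applying Jensen's inequality gives the mean-square condition. Here $N=\Theta(T/\sqrt n)$.

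In both cases $Nn=\Theta(Q)$. For $C$ large enough, $m\ge1$ and $2^d\ge(Nn)^4$. ∎

**Corollary 2 (The cost of auditing).** *Call a scheme sound if it has error at most $1/10$ and no one-bit forgery succeeds with probability above $2/3$. Under the hypotheses of Theorems 1 and 2, the least budget of a sound scheme is $\Theta(Q)$ in each of $\mathcal F_p$, $\mathcal F_{\rm var}$ and $\mathcal F_{\rm ms}$.*

*Proof.* The theorems give $9/10-Cq/Q\le2/3$, so $q=\Omega(Q)$. Fact 1 and Lemma 1 with $q=\bar Q$ give the upper bound. ∎

## 7 Discussion

### 7.1 Relation to Lower Bounds for Optimization

An auditor that ignores the trainer and trains alone is a sound scheme. So Corollary 2 contains the lower bounds of [2, 9, 15] for these classes and parameter ranges, for randomized algorithms and in dimension $O(\log Q)$. It also shows that those bounds survive the help of a party that knows the entire loss, provided that party may not influence the answer.

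### 7.2 On the Need for More than Replay

Commitments, shared randomness and trusted setups that are independent of the loss do not avoid our theorems. They can be included in the coins of the protocol, and the forger only runs the honest program.

A cheap audit must therefore leave our model. It can use the *code* of the loss, as do cryptographic proofs of unlearning over a committed dataset [14]. It can rely on trusted hardware. It can referee between two trainers, one of whom is honest [7, 25]. Or it can use structure in the loss, as in Lemma 3. A soundness claim for selective replay should say which such assumption it uses.

### 7.3 Limitations

Our lower bounds are worst-case statements about smooth losses, and their constants are large. They do not exhibit an attack on a particular network or dataset. The decoder is tailored to the retained instance, although it is fixed before the secret is drawn.

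Two questions remain open. One is whether the losses of practical networks have structure that permits cheap audits. The other is how many bits can survive a per-example audit whose budget lies between $T$ and $Q$. Theorem 2 shows only that at least one can.

## 8 Conclusions

Training can be made auditable by replay, but for general smooth losses the audit needs a constant fraction of the gradients that retraining needs. This holds for every training algorithm, even with exact arithmetic and unlimited interaction. An auditor that evaluates a vanishing fraction of the full gradients can be made to accept a model that holds one bit of deleted data per parameter.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $f$, $\phi_e$ | retained loss, loss of example $e$ |
| $L,\Delta,\alpha,\sigma^2$ | smoothness, initial gap, target gradient norm, gradient variance |
| $Q$, $q$, $\delta$ | training cost, audit budget, error of the honest protocol |
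| $s$, $k$ | secret from the deleted data, its length in bits |
| $a,c,r$ | depth, center and radius of a well |
| $\rho_\ell$, $m$, $N$ | scale of level $\ell$, depth of the recursion, number of forks |
| $I_i$, $o_i$ | time interval and owner of fork $i$ |
| $W_s$, $\Gamma_s$ | sum of new wells and trace of continuation $s$ |
| $f_s$, $f^*$ | loss on which the forger trains, true retained loss |
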